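# A Direct Convergence Proof for the Deterministic Nonsmooth Frank Wolfe Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ravi, Collins and Singh that their Frank-Wolfe algorithm for nonsmooth convex objectives has error $O(1/\sqrt{k})$ after $k$ iterations. The algorithm, the hypotheses and the constants are unchanged. The proof is one chain of four inequalities followed by one telescoping sum, and it uses no lemmas or outside results. Translating the minimizer lets the ordinary subgradient inequality take the place of the $\epsilon$-subdifferential, the dual function and the approximate weak duality of earlier proofs.

## 1 Introduction

Many problems in data analysis ask for the minimum of a convex function over a set on which projection is expensive but linear optimization is cheap. The Frank-Wolfe (FW) algorithm [5] suits these problems, and its iterates are often sparse. Clarkson [3] showed that its iteration bounds then become bounds on the size of a *coreset*, a subset of the data that suffices to solve the problem approximately.

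The classical analysis requires a smooth objective, and substituting a subgradient for the gradient can destroy convergence [8]. Building on a scheme of White [11], Ravi, Collins and Singh [9] choose each direction against the subgradients from a whole neighborhood of the iterate. Their coreset results all rest on one convergence theorem, which they prove through an approximate duality theory. The goal of this paper is to obtain that theorem directly from the definition of a subgradient.

### 1.1 Overview of this work and related results

Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex, let $D\subset\mathbb{R}^n$ be nonempty, compact and convex, and let $x_*$ solve

$$\min_{x\in D} f(x). \tag{1}$$

Theorem 1 of [9] bounds $f(x_k)-f(x_*)$ by an explicit multiple of $1/\sqrt{k+2}$.

*Relevance.* If the starting point and each subproblem solution have $O(1)$ nonzero entries, this bound gives a $\delta$-approximate solution with $O(1/\delta^2)$ nonzero entries. This is how it is used in [9].

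*Relation to existing work.* The proof in [9] follows the primal-dual pattern of [3, 7] and has four stages:

1. A theorem quoted from Robinson places the nearby subgradients in an $\epsilon$-subdifferential.
2. A dual function built from that set is shown to satisfy approximate weak duality.
3. The progress of one step is bounded in terms of the duality gap.
4. The proposed rate is verified by induction.

The most recent treatment we know is by Díaz Millán, Lu and Ugon [4, Section 6]. They put the $\epsilon$-subdifferential into the algorithm itself, so the first stage does not arise, and they keep the other three. Methods based on smoothing [12] or uniform affine approximation [2] generate different iterates, and their analyses do not give this theorem.

We borrow two standard devices from smooth optimization: comparing the subproblem solution directly with $x_*$, and telescoping $k(k+1)(f(x_k)-f(x_*))$. Both appear in the exposition of Bansal and Gupta [1], and weighted sums of this kind are used for FW in [6, 8].

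*Summary of our contributions.* Section 2 gives the definitions and the translation that makes these devices apply to nonsmooth objectives. Section 3 proves the theorem. Section 4, which the proof does not need, uses the same inequalities to explain where the square root comes from.

## 2 Preliminary Concepts

Fix any norm on $\mathbb{R}^n$. A vector $d$ is a *subgradient* of $f$ at $u$, written $d\in\partial f(u)$, if

$$\langle w,d\rangle\le f(u+w)-f(u)\qquad\text{for all } w. \tag{2}$$

As in [9], the neighborhoods $N(x,\epsilon)$ are arbitrary sets with $x\in N(x,\epsilon)\subseteq\{u:\|u-x\|\le\epsilon\}$, and

$$T(x,\epsilon):=\begin{cases}\{\nabla f(x)\} & \text{if } f \text{ is differentiable on } N(x,\epsilon),\\[2pt] \bigcup_{u\in N(x,\epsilon)}\partial f(u) & \text{otherwise.}\end{cases}$$

Thus each $d\in T(x,\epsilon)$ is a subgradient at some point $x+v$ with $\|v\|\le\epsilon$. In the first case, take $v=0$.

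The smooth analysis relies on $\langle x_*-x,d\rangle\le f(x_*)-f(x)$, which can fail when $v\ne0$.

**Example 1.** Let $f(x)=|x|$, $x_*=0$ and $N(x,\epsilon)=[x-\epsilon,x+\epsilon]$. For $0<x\le\epsilon$, the set $T(x,\epsilon)$ contains $d=-1$. Then $\langle x_*-x,d\rangle=x$, while $f(x_*)-f(x)=-x$.

*Basic idea.* The remedy in [9] is to carry $d$ back to $x$, where it is only an approximate subgradient. We leave $d$ at $x+v$, where it is exact, and shift $x_*$ by the same vector $v$. The displacement from $x+v$ to $x_*+v$ is still $x_*-x$, so (2) reads

$$\langle x_*-x,d\rangle\le f(x_*+v)-f(x+v). \tag{3}$$

The shifted points need not be feasible, since we only evaluate $f$ at them.

## 3 Convergence Results

We first restate the algorithm and the curvature constant of [9]. We write suprema and infima because $T(x,\epsilon)$ need not be closed.

> **Algorithm 1** (Conditional Subgradient [9], after [11]). Start from any $x_0\in D$. For $k=0,1,2,\dots$:
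>
> 1. Set $\alpha_k=\frac{2}{k+2}$, $\epsilon_k=\sqrt{\alpha_k}$ and $T_k=T(x_k,\epsilon_k)$.
> 2. Let $s_k$ minimize $\sup_{d\in T_k}\langle z-x_k,d\rangle$ over $z\in D$.
> 3. Set $x_{k+1}=x_k+\alpha_k(s_k-x_k)$.

The curvature constant is

$$C_f(\epsilon):=\sup_{\substack{x,s\in D,\ \alpha\in(0,1]\\ y=x+\alpha(s-x)}}\ \inf_{d\in T(x,\epsilon)}\frac{f(y)-f(x)-\langle y-x,d\rangle}{\alpha^2}. \tag{4}$$

Taking $s=x$ shows that it is nonnegative.

**Theorem 1** (Ravi, Collins and Singh). *Let $f$ be $L$-Lipschitz, and let $C_f(\epsilon)\le D_f/\epsilon$ for all $0<\epsilon\le1$. Then for every $k\ge1$ the iterates of Algorithm 1 satisfy*

$$f(x_k)-f(x_*)\le\frac{2^{5/2}L+2^{3/2}D_f}{\sqrt{k+2}}. \tag{5}$$

*Remarks.* The range $k\ge1$ is the one proved in [9], and it cannot include $k=0$. For $f(x)=x$ on $[0,5]$ with $x_0=5$, we have $L=1$ and $D_f=0$, so (5) would read $5\le4$.

**Proof.** Write $h_j=f(x_j)-f(x_*)$ and $E=2L+D_f\ge0$. For every $j\ge0$,

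$$
\begin{aligned}
\frac{h_{j+1}-h_j}{\alpha_j}-D_f\epsilon_j
&\le \sup_{d\in T_j}\langle s_j-x_j,d\rangle
&&\text{by (4), as } \alpha_jC_f(\epsilon_j)\le D_f\epsilon_j,\\
&\le \sup_{d\in T_j}\langle x_*-x_j,d\rangle
&&\text{by the choice of } s_j,\\
&\le \sup_{\|v\|\le\epsilon_j}\big(f(x_*+v)-f(x_j+v)\big)
&&\text{by (3)},\\
&\le -h_j+2L\epsilon_j
&&\text{as } f \text{ is } L\text{-Lipschitz}.
\end{aligned}
\tag{6}
$$

Since $1/\alpha_j=(j+2)/2$, this says $(j+2)h_{j+1}-jh_j\le2E\epsilon_j$. Multiply by $j+1$ and sum over $0\le j<k$. The left side telescopes, and $(j+1)\epsilon_j=\sqrt{2(j+1)}\sqrt{\tfrac{j+1}{j+2}}$ increases with $j$, so

$$k(k+1)\,h_k\le 2E\sum_{j=0}^{k-1}(j+1)\epsilon_j\le 2E\,k(k+1)\,\epsilon_k. \tag{7}$$

Hence $h_k\le2E\epsilon_k$, which is (5). ∎

*Comments:* Each line of (6) uses one assumption: the curvature bound, the optimality of $s_j$, the subgradient inequality and the Lipschitz bound. The last is needed only within distance $1$ of $D$. The resulting one-step inequality is the one marked $(\ast)$ in [9], where it takes the first three stages listed in Section 1.1. The sum (7) then produces the constant, with no bound to guess and no base case to check.

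Two variants follow at once.

- **Line search.** Replacing $x_{j+1}$ by any point of $D$ with no larger objective value preserves the first line of (6), and hence the theorem.
- **The algorithm of [4].** There $T_j$ consists of the vectors $d$ with $\langle y-x_j,d\rangle\le f(y)-f(x_j)+\epsilon_j$ for all $y$, and (4) uses the corresponding sets. Taking $y=x_*$ bounds the second line of (6) by $-h_j+\epsilon_j$. Then (7) gives $h_k\le2(1+D_f)\epsilon_k$, which is [4, Theorem 6.3].

## 4 Nonsmooth Problems with Full Neighborhoods

We say that the neighborhoods are *full* if $T(x,\epsilon)=\bigcup_{\|v\|\le\epsilon}\partial f(x+v)$ for all $x\in D$ and $\epsilon>0$. The order of the bound (5) cannot be improved for Algorithm 1, even in this case.

**Example 2.** Take the function and neighborhoods of Example 1, with $D=[0,1]$ and $x_0=\frac12$. For $x\in D$, the set $T(x,\epsilon)$ is $[-1,1]$ if $x\le\epsilon$ and $\{1\}$ otherwise. Since it always contains $1$, Theorem 1 applies with $L=1$ and $D_f=0$.

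If $x_k\le\epsilon_k$, the subproblem minimizes $|z-x_k|$ and the iterate does not move. Otherwise $s_k=0$ and $\epsilon_k<x_k\le\frac12$, so $x_{k+1}=(1-\epsilon_k^2)x_k\ge\frac34\epsilon_k$. In both cases the inequality $x_k\ge\epsilon_k/2$, which holds at $k=0$, passes to the next step. The error therefore stays within a factor $8$ of the bound $4\epsilon_k$ in (5).

The slow progress is caused by the radius $\sqrt{\alpha_k}$. For full neighborhoods, the first line of (6) only needs the radius to cover one step.

**Corollary 2.** *Let $f$ be $L$-Lipschitz, let the neighborhoods be full, and let $D$ have diameter $\Delta>0$. If Algorithm 1 is run with $\epsilon_k=\Delta\alpha_k$ instead, then with no curvature assumption,*

$$f(x_k)-f(x_*)\le\frac{8L\Delta}{k+2}\qquad\text{for all } k\ge1.$$

**Proof.** Choose $d\in\partial f(x_{j+1})$, which exists because $f$ is finite and convex on $\mathbb{R}^n$. Since $\|x_{j+1}-x_j\|\le\epsilon_j$, we have $d\in T_j$, and (2) gives $h_{j+1}-h_j\le\alpha_j\langle s_j-x_j,d\rangle$. Thus (6) holds with $0$ in place of $D_f$. The sequence $(j+1)\epsilon_j$ is still increasing, so (7) gives $h_k\le4L\epsilon_k$. ∎

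Rates of order $1/k$ with nonlinear subproblems are already known for structured nonsmooth objectives [10]. Corollary 2, like Theorem 1, counts iterations only. It does not bound the cost of a subproblem or the sparsity of its solution.

## 5 Discussion

We have proved the convergence theorem of [9], with its original constant, from the definitions alone. Once the minimizer is shifted along with the point where the subgradient is taken, the nonsmooth argument differs from the smooth one by a single Lipschitz estimate. The approximate dual of [9] remains useful as a stopping certificate, but the rate does not depend on it. The problem-specific bounds on curvature and sparsity that turn the rate into a coreset guarantee are separate from the theorem, and we have not revisited them.
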